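# Complexity of Counting and Summation in Warded Datalog±

Claude

*Autonomous unpublished manuscript*

## Abstract

Warded Bound Datalog$_{\mathbb Z}$ combines warded existential rules with min/max integer arithmetic. Whether count and sum can be added to it was left open. We answer this question under certain-answer semantics, for type-consistent rules with one head atom and for recursive sums of non-negative contributions grouped by constants. If only constants contribute, reasoning remains P-complete in data complexity. If anonymous objects may contribute, it is undecidable. Our main result is that one syntactic condition restores decidability: no arithmetic term may combine two values carried by anonymous objects. Such programs have finite countermodels, and their data complexity is Tower-complete. We also determine their expressive power on unordered structures, presented with their cardinality and the complements of their relations. Without grouping, these programs define exactly the elementary queries, that is, the queries of higher-order logic.

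## 1 Introduction

Knowledge Graph systems rely on existential rules to describe unnamed objects, on arithmetic to propagate quantities, and on aggregates to count and add. Vadalog offers all three [Bellomarini et al., 2018]. Berent, Nissl and Sallinger [2022] studied the first two together by combining Warded Datalog± with the limit arithmetic of Kaminski et al. [2017]. They named count and sum as the missing features of the resulting language, Warded Bound Datalog$_{\mathbb Z}$.

These features raise a difficulty that min and max do not. An existential rule does not say whether its witness is new, so a count is certain only if it is reached however the witnesses are identified. The chase is then no longer a universal model. In a recursive program, moreover, counts determine numbers, numbers enable rules, and rules demand further objects to be counted. To our knowledge, no decidability result covers this interaction.

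We show that it is decidable as long as the values attached to anonymous objects are handled one at a time. We call such programs *separated*. They include all single-head warded rule sets and all type-consistent limit programs, and they may aggregate recursively over arbitrary joins. Although both ingredients are tractable, their combination with counting is non-elementary.

**Main Contributions.** Throughout, rules are type-consistent and have one head atom. Aggregates add non-negative contributions and are grouped by constants.

- We prove that separated programs have *finite countermodels*, and that reasoning with them is *decidable and Tower-complete*, already for a fixed rule set.
- We determine their *exact expressive power without an order*, when the input comes with its cardinality and complemented relations. They capture elementary time without grouping, and towers of polynomial height with grouping.
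- We show that without separation reasoning is *undecidable*, and every recursively enumerable query on such inputs is definable.
- We prove *P-completeness* in data complexity when only constants contribute to aggregates. Here separation is not needed.

**Organization.** Section 2 defines the language and Section 3 discusses earlier work. Section 4 presents the results on expressive power, and Section 5 those on reasoning. Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

We write tuples in bold. Let $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$. A bound is *elementary* if it is at most $\exp_h$ for a fixed $h$. The class Tower consists of the problems decidable in time $\exp_{e(n)}(1)$ for an elementary $e$. Its complete problems are taken under elementary reductions [Schmitz, 2016].

**Bound rules.** An *interpretation* $I$ has a domain containing the constants, which denote distinct objects. It gives each atom $R(\mathbf a)$ a value in $\mathbb Z\cup\{-\infty,\infty\}$. The *fact* $R(\mathbf a,v)$, with $v\in\mathbb Z$, holds if $I(R(\mathbf a))\ge v$. An atom is *present* if its value is not $-\infty$. Ordinary predicates are those whose value is written as $0$ and never read. We omit their numeric argument.

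A *rule* has the form
$$A_1(\mathbf t_1,m_1),\dots,A_k(\mathbf t_k,m_k),\ \ell_1\ge0,\dots,\ell_j\ge 0\ \to\ \exists\mathbf z\,H(\mathbf t,\ell).$$
The $m_i$ are distinct numeric variables. Each *term* $\ell,\ell_1,\dots,\ell_j$ is an integer plus a combination of some of the $m_i$ with positive integer coefficients. Every head variable outside $\mathbf z$ occurs in the body. These are the single-head type-consistent rules of Berent et al. [2022], after min predicates have been turned into max predicates by changing signs and exact numeric input atoms have been instantiated.

A *match* is a substitution $h$ of the body's object variables under which all body atoms are present and all comparisons hold. Here $m_i$ takes the value of the $i$-th atom. The rule is satisfied if, for every match $h$ and integer $v\le\ell(h)$, some choice of $\mathbf z$ gives the head atom a value of at least $v$.

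**Warded Datalog±.** We follow Arenas et al. [2014]. An object variable of a body is *harmful* if all its body occurrences are at affected positions, and *harmless* otherwise. The *affected* positions form the least set containing each head position that holds an existential or harmful variable. A harmful variable occurring in the head is *dangerous*. A rule is *warded* if it has no dangerous variables, or if they all occur in one body atom, the *ward*, which shares only harmless object variables with the other atoms.

**Aggregates.** An *aggregate rule* has a body as above and the form
$$\mathit{body}\ \to\ S(\mathbf x,\ \mathrm{sum}_{\mathbf y}\,\ell).$$
The *keys* $\mathbf x$ are harmless body variables. The *contributors* $\mathbf y$ are arbitrary object variables of the body, and do not count as head variables. Taking $\ell=1$ gives count.

A *group* is an aggregate rule together with a tuple $\mathbf a$ of constants of the program for its keys. In this group, a tuple $\mathbf b$ has *weight*
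$$w(\mathbf b)=\sup\big(\{0\}\cup\{\ell(h): h\text{ a match},\ h(\mathbf x)=\mathbf a,\ h(\mathbf y)=\mathbf b\}\big).$$
The *total* of the group is $\sum_{\mathbf b}w(\mathbf b)$. The rule requires $I(S(\mathbf a))$ to be at least this total.

**Programs.** A *program* $\mathcal P=\Sigma\cup D$ consists of a finite set $\Sigma$ of warded rules, aggregate rules and facts, and a database $D$ of facts. Its size $\|\mathcal P\|$ counts numbers in binary. It is *without grouping* if all key tuples are empty.

*Fact entailment* asks whether a fact holds in every model. By adding one rule, we may assume that this fact is a nullary atom $\mathit{Goal}$. A *countermodel* is a model in which $\mathit{Goal}$ is not present. In data complexity, $\Sigma$ is fixed.

**Definition 1.** A numeric variable is *harmful* if its atom contains a harmful object variable. A program is *separated* if every term contains at most one harmful numeric variable.

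**Descriptive Complexity.** A query is an isomorphism-closed class of finite, nonempty relational structures. We present a structure $\mathfrak A$ with $n$ elements as a database $D_{\mathfrak A}$, whose constants do not occur in $\Sigma$. It lists the universe $A$, the relations, their complements and inequality. It also contains the fact $\mathit{Size}(-n)$, which is the max form of "there are at most $n$ elements". It contains no order. We say that $\Sigma$ *defines* the query $\{\mathfrak A:\Sigma\cup D_{\mathfrak A}\models \mathit{Goal}\}$.

## 3 Related Work

Monotone recursive aggregation goes back to Ross and Sagiv [1992]. Our syntax with keys and contributors follows Vadalog [Bellomarini et al., 2018]. Kaminski et al. [2017] proved that type-consistent limit programs without existential rules are tractable, and also asked for explicit aggregates.

Limit-linear programs with negated input atoms capture coNP on ordered databases [Kaminski et al., 2022]. The corresponding statement of Berent et al. [2022] must also be read with a built-in order. Without one, these programs are preserved under extensions and cannot express that the universe has even size.

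Aggregates over ontologies have been studied for known individuals by Calvanese et al. [2008], and over all models by Kostylev and Reutter [2015] and Bienvenu et al. [2022]. The last two works are the closest to ours. They evaluate a counting query over a description logic ontology, without arithmetic or recursion through the count, and obtain coNP-complete data complexity. Bertossi et al. [2019] use nulls in a warded chase to represent bag multiplicities, which is a different semantics.

Our proofs use several known ideas. Closed relations can simulate disjunction [Benedikt et al., 2016]. Guessing an order is due to Fagin [1974], and nested binary counters to Stockmeyer [1974]. We use the finite model theorem of Bárány et al. [2014] and the forest structure of the warded chase [Bellomarini et al., 2018]. Rudolph and Thomazo [2015] showed that arbitrary existential rules define the recursively enumerable queries closed under homomorphisms. Our analogue of that result uses only warded rules.

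## 4 Expressive Power of Aggregation

**Theorem 1.** *Let $Q$ be a query, with inputs presented as $D_{\mathfrak A}$.*

1. *$Q$ is definable by a separated program without grouping if and only if it is decidable in elementary time.*
2. *$Q$ is definable by a separated program if and only if it is decidable in time $\exp_{p(n)}(n)$ for some polynomial $p$.*
3. *$Q$ is definable by a program if and only if it is recursively enumerable.*

*In each case the defining program needs only count, and no recursion through it.*

The construction alternates between objects and numbers. A count bounded by $N$ can force witnesses to coincide so that they form a single cycle of length $N$. A value that is doubled along this cycle yields the bound $2^N$, which in turn forces a cycle of length $2^N$. Each group thus contributes one exponential.

On finite structures, higher-order logic defines exactly the elementary queries [Leivant, 1989; Hull and Su, 1991]. This gives the following.

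**Corollary 1.** *On inputs $D_{\mathfrak A}$, separated programs without grouping and higher-order logic define the same queries.*

## 5 Aggregation in Warded Datalog±

**Example 1.** The following separated program counts families.
$$\begin{aligned}
\mathit{Person}(p)&\to\exists f\,\mathit{Family}(f,p)\\
\mathit{Family}(f,p),\mathit{Family}(f,p'),\mathit{Unrelated}(p,p')&\to \mathit{Goal}\\
\mathit{Family}(f,p)&\to \mathit{Num}(\mathrm{sum}_f\,1)\\
\mathit{Num}(m),\ m-3\ge0&\to \mathit{Goal}
\end{aligned}$$
The chase creates one family per person. However, $\mathit{Goal}$ is entailed exactly when the graph $\mathit{Unrelated}$ on the persons is not 2-colourable.

**Negative Results.** Count cannot be added to Warded Bound Datalog$_{\mathbb Z}$ without a restriction.

**Theorem 2.** *Fact entailment is complete for the recursively enumerable sets. Hardness holds for a fixed, non-separated rule set whose only aggregates are two non-recursive counts without grouping.*

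### 5.1 A Decidable Fragment

A separated program may attach values to anonymous objects, update them, compare them with values attached to constants, and sum them by an aggregate. It may also join on anonymous objects. What it may not do is put two of their values into one term.

**Theorem 3.** *There is a constant $c_0$ with the following property. If a separated program $\mathcal P$ with $r$ groups has a countermodel, then it has one in which the number of objects and the absolute value of every finite value are at most $\exp_{c_0(r+1)}(\|\mathcal P\|)$.*

The proof sorts the totals of a countermodel and looks for a large gap. The objects contributing below the gap are retained. All other objects are replaced by a finite structure built from their types. The totals above the gap are then so large that the corresponding values can be raised to $\infty$ without changing any comparison.

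### 5.2 Reasoning Algorithms

To decide entailment for a separated program, enumerate the interpretations within the bound of Theorem 3 and test whether one is a countermodel. By Theorem 1, a tower of exponentials cannot be avoided.

**Theorem 4.** *Fact entailment for separated programs is Tower-complete in both combined and data complexity. It coincides with entailment over models with finitely many objects.*

Tractability is recovered when aggregates range over constants.

**Theorem 5.** *For programs in which all contributors are harmless, fact entailment is P-complete in data complexity. The programs need not be separated, and aggregates may be recursive.*

## 6 Conclusion and Future Work

We have determined the effect of adding count and non-negative sum, grouped by constants, to single-head type-consistent Warded Bound Datalog$_{\mathbb Z}$.

| Programs | Data complexity |
|---|---|
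| Harmless contributors | P-complete |
| Arbitrary contributors, separated | Tower-complete |
| Arbitrary contributors | Undecidable |

For separated programs, the number of groups governs the height of the tower. The exact complexity for each fixed number of groups remains open. It would also be useful to find tractable classes in which some anonymous objects can be counted.

## References

- M. Arenas, G. Gottlob, A. Pieris. Expressive languages for querying the semantic web. *PODS*, 2014.
- V. Bárány, G. Gottlob, M. Otto. Querying the guarded fragment. *Log. Methods Comput. Sci.* 10(2), 2014.
- L. Bellomarini, E. Sallinger, G. Gottlob. The Vadalog system: Datalog-based reasoning for knowledge graphs. *PVLDB* 11(9), 2018.
- M. Benedikt, P. Bourhis, B. ten Cate, G. Puppis. Querying visible and invisible information. *LICS*, 2016.
- L. Berent, M. Nissl, E. Sallinger. Complexity of arithmetic in Warded Datalog±. arXiv:2202.05086, 2022.
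- L. Bertossi, G. Gottlob, R. Pichler. Datalog: bag semantics via set semantics. *ICDT*, 2019.
- M. Bienvenu, Q. Manière, M. Thomazo. Counting queries over $\mathcal{ELHI}_\bot$ ontologies. *KR*, 2022.
- D. Calvanese, E. Kharlamov, W. Nutt, C. Thorne. Aggregate queries over ontologies. *ONISW*, 2008.
- E. Dantsin, T. Eiter, G. Gottlob, A. Voronkov. Complexity and expressive power of logic programming. *ACM Comput. Surv.* 33(3), 2001.
- R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, 1974.
- R. Hull, J. Su. On the expressive power of database queries with intermediate types. *J. Comput. Syst. Sci.* 43(1), 1991.
- M. Kaminski, B. Cuenca Grau, E. V. Kostylev, B. Motik, I. Horrocks. Foundations of declarative data analysis using limit Datalog programs. *IJCAI*, 2017.
- M. Kaminski, E. V. Kostylev, B. Cuenca Grau, B. Motik, I. Horrocks. The complexity and expressive power of limit Datalog. *J. ACM* 69(1), 2022.
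- E. V. Kostylev, J. L. Reutter. Complexity of answering counting aggregate queries over DL-Lite. *J. Web Semant.* 33, 2015.
- D. Leivant. Descriptive characterizations of computational complexity. *J. Comput. Syst. Sci.* 39(1), 1989.
- K. A. Ross, Y. Sagiv. Monotonic aggregation in deductive databases. *PODS*, 1992.
- S. Rudolph, M. Thomazo. Characterization of the expressivity of existential rule queries. *IJCAI*, 2015.
- S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8(1), 2016.
- L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

## A Known Results Used in the Proofs

**Fact A** [Kaminski et al., 2017]. Fact entailment for a fixed type-consistent program without existential variables and aggregates is in P.

**Fact B** [Bárány et al., 2014]. Let $\Lambda$ be a sentence of the guarded fragment and $q$ a union of Boolean conjunctive queries. If $\Lambda\wedge\neg q$ has a model, it has a finite model whose size is bounded by a fixed elementary function of $|\Lambda|+|q|$.

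**Fact C** (the standard simulation, see Dantsin et al. [2001]). For every deterministic Turing machine there is a two-sorted Datalog program $\Pi$ with the following property. The first sort holds an input structure with complemented relations and a successor order with endpoints. The *time* sort is an initial segment of $\mathbb N$, possibly all of $\mathbb N$, with predicates for zero and successor. Then $\Pi$ derives $\mathit{Acc}$ only if the machine accepts the encoding of the input. It does derive $\mathit{Acc}$ if the machine accepts and the segment is longer than a fixed polynomial in the input size and the running time.

## B Proofs for Section 4

### B.1 Upper Bounds

For fixed $\Sigma$, the number of groups is polynomial in $n$, and it is constant without grouping. The upper bounds in parts 1 and 2 therefore follow from Theorem 3, which is proved independently in Section C.1.

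For part 3, introduce a predicate $R_{\ge v}$ for each predicate $R$ and integer $v$, with the axioms $R_{\ge v+1}(\mathbf x)\to R_{\ge v}(\mathbf x)$. Each rule becomes a computable set of first-order sentences. For an aggregate rule, there is one sentence for each group and each finite list of matches with distinct contributors and given integer values. Add that the constants are distinct. Entailment is then recursively enumerable by the completeness theorem.

It remains to construct the defining programs. They use two constants $0$ and $1$.

### B.2 Bounding, Guessing and Ordering

To *deny* a conjunction means to add a rule with that body and head $\mathit{Goal}$. To *bound $R$ by $U$* means to add
$$R(\mathbf y)\to S_R(\mathrm{sum}_{\mathbf y}1),\qquad S_R(m),\,U(m'),\,m+m'-1\ge0\to \mathit{Goal}.$$
In a countermodel where $U$ has value at least $-N$, the relation $R$ then has at most $N$ tuples.

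Add the facts $\mathit{Bool}(0)$, $\mathit{Bool}(1)$ and $\mathit{Two}(-2)$, and bound $\mathit{Bool}$ by $\mathit{Two}$. To *guess $Q(\mathbf x)$ on a body $\varphi$* means to add
$$\varphi\to\exists b\,G_Q(\mathbf x,b),\qquad G_Q(\mathbf x,b)\to \mathit{Bool}(b),$$
and to deny $G_Q(\mathbf x,0)\wedge G_Q(\mathbf x,1)$. We write $Q(\mathbf x)$ for $G_Q(\mathbf x,1)$ and $\bar Q(\mathbf x)$ for $G_Q(\mathbf x,0)$. In a countermodel, exactly one of the two holds for each tuple supplied by $\varphi$. We impose a Boolean condition on guessed atoms by denying each combination that violates it.

Add $\mathit{Dom}(0)$ and $A(x)\to \mathit{Dom}(x)$. Guess $\mathit{Lt}(x,y)$ on $\mathit{Dom}(x),\mathit{Dom}(y)$. Using the input inequality, require $\mathit{Lt}$ to be a strict linear order with $0$ below all of $A$. Add
$$\mathit{Dom}(x)\to\exists y\,\mathit{Sc}(x,y),\quad \mathit{Sc}(x,y)\to \mathit{El}(y),\quad \mathit{Dom}(x)\to \mathit{El}(x),\quad \mathit{Size}(m)\to U(m-1),$$
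and bound $\mathit{El}$ by $U$. Deny the three conjunctions
$$\mathit{Sc}(x,y)\wedge A(y)\wedge\overline{\mathit{Lt}}(x,y),\qquad \mathit{Sc}(x,y)\wedge \mathit{Lt}(x,z)\wedge \mathit{Lt}(z,y),\qquad \mathit{Sc}(x,0)\wedge \mathit{Lt}(x,z).$$
In a countermodel, $\mathit{El}=\mathit{Dom}=A\cup\{0\}$. Hence $\mathit{Sc}$ sends each element of this set to its successor, and the greatest element to $0$. This supplies the order required by Fact C.

All rules in this appendix are warded. The position of $\mathit{Dom}$ is not affected. Denials and aggregate rules have no dangerous variables. In every other rule, at most one body atom has object variables not restricted to $\mathit{Dom}$.

### B.3 Long Cycles

We use a linearly ordered set of *levels*. For part 1, the levels are $0,\dots,h$ and are part of the predicate names. For part 2, they are the tuples in $\mathit{Dom}^d$ in lexicographic order. Their successor relation and endpoints are Datalog-definable from $\mathit{Sc}$, with all variables restricted to $\mathit{Dom}$. A level subscript then stands for $d$ additional arguments restricted to $\mathit{Dom}$, and these serve as keys in counts.

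For every level $j$, bound a binary relation $E_j$ by $U_j$. For the first level $j$, add
$$\mathit{Sc}(x,y)\to E_j(x,y),\qquad A(x)\to \mathit{NZ}_j(x),\qquad U(m)\to U_j(m).$$
For each level $j$ with predecessor $i$, add $L_j(0)$, $W_j(0,-2)$ and the following rules.
$$\begin{aligned}
&L_j(u)\to\exists u'\,E_j(u,u') && E_j(u,u')\to L_j(u')\\
&L_j(u)\to P_j(u,0) && P_j(u,e)\to\exists e'\,P'_j(u,e,e')\\
&P'_j(u,e,e')\to E_i(e,e') && P'_j(u,e,e')\to P_j(u,e')\\
&W_j(e,m)\to\exists e'\,W'_j(e,e',m) && W'_j(e,e',m)\to E_i(e,e')\\
&W'_j(e,e',m)\to W_j(e',2m) && W'_j(e,0,m)\to U_j(m)
\end{aligned}$$
Guess $\mathit{Bit}_j(u,e)$ and $\mathit{Car}_j(u,e)$ on $P_j(u,e)$, and add $\mathit{Bit}_j(u,e)\to \mathit{NZ}_j(u)$. Deny $\mathit{Bit}_j(0,e)$ and deny $\overline{\mathit{Car}}_j(u,0)$. Finally, impose two conditions:

- If $E_i(e,e')$ and $\mathit{NZ}_i(e')$, then $\mathit{Car}_j(u,e')\leftrightarrow \mathit{Car}_j(u,e)\wedge \mathit{Bit}_j(u,e)$.
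- If $E_j(u,u')$, then $\mathit{Bit}_j(u',e)\leftrightarrow \mathit{Bit}_j(u,e)\oplus \mathit{Car}_j(u,e)$.

All these rules are separated.

**Lemma 1.** *In every countermodel, if $j$ has $t$ levels below it, then $E_j$ is exactly one directed cycle through $0$, of length $\exp_t(n+1)$. Moreover, $\mathit{NZ}_j$ holds for all other elements of the cycle.*

*Proof.* At the first level, $E_j$ contains the cycle given by $\mathit{Sc}$ and has at most $n+1$ tuples.

Suppose that the claim holds for the predecessor $i$ of $j$, with cycle $0=e_0,\dots,e_{N-1}$. A witness $e'$ demanded at $e_k$ satisfies $E_i(e_k,e')$, so it is the next element of the cycle. This has two consequences. First, $P_j(u,e_k)$ holds for all $u\in L_j$ and $k<N$. Second, $W_j(e_k)$ has value at least $-2^{k+1}$. Thus $U_j$ has value at least $-2^N$, and $|E_j|\le 2^N$.

Let the *code* of $u\in L_j$ be the number whose $k$-th bit is $\mathit{Bit}_j(u,e_k)$. The element $0$ has code $0$. The two conditions make the code increase by one modulo $2^N$ along $E_j$. The rules provide an infinite walk $0=u_0,u_1,\dots$ in $E_j$. Its first $2^N$ edges have sources with distinct codes, so they exhaust $E_j$. The next edge is one of them and its source has code $0$. Hence $u_{2^N}=u_0$. Every other element of the cycle has a nonzero bit and so satisfies $\mathit{NZ}_j$. ∎

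Conversely, every order on $A$ extends to a countermodel of the rules so far. Take cycles of these lengths, labelled with the true bits and carries. Give $W_j(e_k)$ and $W'_j(e_k,e_{k+1\bmod N})$ the value $-2^{k+1}$, and give the remaining atoms the least values the rules demand. Every count then equals its bound.

### B.4 Proof of Theorem 1, Parts 1 and 2

Take a machine deciding $Q$ and its program $\Pi$ from Fact C. Choose $h$, respectively $d$, so that the cycle $E$ of the last level is long enough for every $n$. Let $\mathit{NZ}$ belong to the same level. Assume that the time variables of each rule of $\Pi$ are among $\mathbf z=(z_1,\dots,z_k)$. Add $T(0,\dots,0)$ and, for each $i\le k$,
$$T(\mathbf z)\to\exists y\,T_i(\mathbf z,y),\qquad T_i(\mathbf z,y)\to E(z_i,y),\qquad T_i(\mathbf z,y)\to T(\mathbf z[z_i:=y]).$$
By Lemma 1, in every countermodel $T$ contains all $k$-tuples over the cycle.

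For each rule of $\Pi$, let $\varphi$ consist of $T(\mathbf z)$ and $\mathit{Dom}$ atoms for the variables of the first sort. Guess each intensional atom of the rule on $\varphi$. Deny the conjunction of $\varphi$, the rule's body and its barred head. Time zero is the constant $0$, and time successor is $E(z,z')\wedge \mathit{NZ}(z')$. Finally, deny $\mathit{Acc}$.

By induction on derivations, each atom derived by $\Pi$ is guessed true in every countermodel. So there is no countermodel if $\mathfrak A\in Q$. If $\mathfrak A\notin Q$, extend the countermodel above by all tuples over the cycle and guess the least model of $\Pi$. This gives a countermodel of the whole program. ∎

### B.5 Proof of Theorem 1, Part 3

Keep Section B.2 and replace the cycles by unbounded numerals. For an integer $d$, abbreviate
$$x\succeq u+d\quad:=\quad V_{+1}(x,m),\ V_{-1}(u,m'),\ m+m'-d\ge0,$$
with fresh $m,m'$. This is the only non-separated construct we use. Add the facts $V_{+1}(0,0)$ and $V_{-1}(0,0)$, and deny $x\succeq x+1$. For $\varepsilon=\pm1$, add the following rules.
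$$\begin{aligned}
&E(x,y)\to C_\varepsilon(x,y,0,\varepsilon) && C_\varepsilon(x,y,u,m)\to\exists b\,G_\varepsilon(x,y,u,b,m)\\
&G_\varepsilon(x,y,u,b,m)\to \mathit{Bool}(b) && G_\varepsilon(x,y,u,1,m)\to V_\varepsilon(y,m)\\
&G_\varepsilon(x,y,u,0,m)\to\exists u'\,C'_\varepsilon(x,y,u,u',m+\varepsilon)\\
&C'_\varepsilon(x,y,u,u',m)\to E(u,u') && C'_\varepsilon(x,y,u,u',m)\to C_\varepsilon(x,y,u',m)
\end{aligned}$$
Deny $G_\varepsilon(x,y,u,0,m)\wedge u\succeq x$, and deny $G_\varepsilon(x,y,u,1,m)\wedge x\succeq u+1$.

An *$i$-numeral* is the endpoint of an $E$-walk of length $i$ from $0$.

**Lemma 2.** *In every countermodel, $V_\varepsilon(y)$ has value $\varepsilon i$ for each $i$-numeral $y$.*

*Proof.* By the first denial, the values of $V_{+1}(y)$ and $V_{-1}(y)$ sum to at most $0$ when both are present. It therefore suffices to prove the two lower bounds. They hold for $i=0$.

Assume the claim up to $i$, and let $E(x,y)$ hold for an $i$-numeral $x$. We show that for each $t\le i$ there is a $t$-numeral $u$ such that $C_\varepsilon(x,y,u)$ has value at least $\varepsilon(t+1)$. For $t=0$, take $u=0$. If $t<i$, then $x\succeq u+1$, so the witness $b$ must be $0$. The rules then supply the required $(t+1)$-numeral. At $t=i$ we have $u\succeq x$, so $b$ must be $1$. Hence $V_\varepsilon(y)$ has value at least $\varepsilon(i+1)$. ∎

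Now add the rules of Section B.4 for this $E$ and a machine accepting $Q$, with two changes. Time successor becomes $z'\succeq z+1\wedge z\succeq z'-1$. We also deny opposite guesses for two atoms that have the same predicate, the same first-sort arguments, and time arguments related by $\succeq$ in both directions.

In a countermodel, every tuple in $\mathbb N^k$ is represented by a tuple of numerals in $T$. By Lemma 2, the guesses do not depend on the representatives. The induction of Section B.4 therefore applies, and there is no countermodel if the machine accepts.

If it does not accept, let $E$ be the successor relation on a copy of $\mathbb N$ starting at $0$. Give $V_\varepsilon(i)$ the value $\varepsilon i$. For $t\le i$, give $C_\varepsilon(i,i+1,t)$ the value $\varepsilon(t+1)$. Use the witnesses $b=0$ and $u'=t+1$ for $t<i$, and $b=1$ for $t=i$. Guessing the least model of $\Pi$ completes a countermodel. ∎

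## C Proofs for Section 5

### C.1 Proof of Theorem 3

**Normal form.** We arrange that every rule has a body atom, its *pivot*, containing all dangerous variables and the harmful numeric variable of the head term, if there is one. This can fail only when the rule has dangerous variables and that numeric variable lies outside the ward. In that case, let $\mathbf u$ list the harmless object variables and replace the rule by
$$\mathit{body}\to \mathit{Aux}(\mathbf u,\ell),\qquad \mathit{body},\ \mathit{Aux}(\mathbf u,m)\to\exists\mathbf z\,H(\mathbf t,m).$$
These rules are warded and separated, have pivots, and imply the original rule.

Conversely, in a model of the original rule, interpret $\mathit{Aux}$ by the supremum of $\ell$. Two matches that agree on $\mathbf u$ can be combined by taking the ward from one and all other atoms from the other. Wardedness makes this substitution consistent, and separation preserves the comparisons and $\ell$. Thus the second rule holds. The transformation is polynomial and creates no groups.

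Fix a countermodel $M$. Delete every atom that has an object other than a constant of $\mathcal P$ at a non-affected position. No witness required by a remaining match is deleted, and totals do not increase. We may therefore assume that matches in $M$ send harmless variables to constants of $\mathcal P$.

**Closed and open groups.** Let $f$ be a fixed increasing elementary function, specified before Lemma 5. List the totals in $M$ as $t_1\le\dots\le t_r$, and put $s_j=\|\mathcal P\|+t_1+\dots+t_j$. Take the least $j\ge 0$ such that $j=r$ or $t_{j+1}>f(s_j)$. Call the first $j$ groups *closed* and the others *open*. Put $s=s_j$ and $B=f(s)$. Since $s_{i+1}\le s_i+f(s_i)$ for $i<j$, we have
$$s\le\exp_{O(r)}(\|\mathcal P\|).$$
It suffices to build a countermodel bounded by a fixed elementary function of $s$.

Let $C$ contain the constants of $\mathcal P$ and all objects in tuples of positive weight in closed groups. Then $|C|\le s^2$. Call the other objects *anonymous*, and call an atom over $C$ *ground*.

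**Types.** The *shape* of an atom $\alpha$ records its predicate, its entries from $C$, and the equalities among its other entries. Let $\nu(\alpha)$ list its distinct entries outside $C$, in order of first occurrence. The shape and this list determine $\alpha$.

A *test* is obtained from a comparison with a harmful numeric variable by substituting $M$-values of present ground atoms for all its other variables. The *colour* of a present non-ground atom of $M$ consists of its shape and the set of tests that its value passes. Define a relational structure $M^\circ$ on the anonymous objects by
$$R_\chi=\{\nu(\alpha):\alpha\text{ has colour }\chi\}.$$
The *type* of such an atom $\alpha$ consists of its colour and the set of conjunctive queries with at most $s$ atoms $R_\chi$ that $\nu(\alpha)$ satisfies in $M^\circ$. Each present ground atom is a type of its own.

Tests, colours, queries up to renaming, and types are each counted by a fixed number of exponentials in $s$. So there are at most $p=p(s)$ types, for a fixed elementary function $p$ that does not depend on $f$.

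For each non-ground type $\tau$, expand $M^\circ$ by $P_\tau=\{\nu(\alpha):\alpha\text{ has type }\tau\}$. For every type $\tau$, let $\mu_\tau\in\mathbb Z\cup\{\infty\}$ be the supremum of the values of its atoms.

A *situation* $\sigma$ consists of a rule, values for its harmless object variables, and a type for its pivot. Introduce an unknown $X_\tau$ for each type. In a situation, every variable of the head term belongs to the pivot or to a specified ground atom. The head term therefore becomes a term $\ell^\sigma(X)$.

A *labelled match* is a substitution $h$ of a rule body, into $C$ and arbitrary further objects, together with a type of the correct shape for each body atom. We require the comparisons to hold when an atom labelled $\tau$ takes the value $\mu_\tau$. Its *query* $\varphi_h$ treats the objects outside $C$ as existential variables. It contains the colour atom $R_\chi(\nu(\alpha))$ of each non-ground body atom $\alpha$. If the pivot is not ground, it also contains the pivot's type atom $P_\tau$.

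**Lemma 3.** *Let $h$ be a labelled match in situation $\sigma$, and suppose $M^\circ\models\varphi_h$. Consider the matches of $M$ in situation $\sigma$ that agree with $h$ where $h$ takes values in $C$ and are anonymous elsewhere. Such matches exist, and the supremum of their head terms is $\ell^\sigma(\mu)$.*

*Proof.* Compose $h$ with any homomorphism from the colour atoms of $\varphi_h$ to $M^\circ$. The resulting atoms are present in $M$ and have the prescribed colours.

We check the comparisons. One that involves only ground atoms holds because $\mu$ agrees with $M$ on them. By separation, any other comparison is a test on a single non-ground atom, labelled $\tau'$ say. The value $\mu_{\tau'}$ passes this test. Hence some atom of type $\tau'$ passes it, and so does every atom of the same colour. The composition is therefore a match in $M$.

If the pivot is ground, we are done. Otherwise, let $\tau$ be its label. The conjunction of the colour atoms, with only the pivot's variables free, holds at some atom of type $\tau$. By the definition of types it holds at all of them. Every atom of type $\tau$ thus occurs as the pivot of a match as in the statement. Taking the supremum proves the claim. ∎

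Every match in $M$, labelled with its actual types, satisfies the hypothesis of Lemma 3. Consider a situation $\sigma$ of a non-aggregate rule that occurs in $M$. The rule holds in $M$ and there are finitely many types. We can therefore fix one match in this situation, with pivot $\alpha_\sigma$, and a corresponding head atom $\beta_\sigma$ whose type $\sigma'$ satisfies
$$\mu_{\sigma'}\ge\ell^\sigma(\mu).\tag{1}$$
If the right side is infinite, choose a type that supplies witnesses for arbitrarily large values.

**The new objects.** For each such $\sigma$ with $\beta_\sigma$ non-ground, form the dependency
$$P_\tau(\nu(\alpha_\sigma))\to\exists\mathbf z\,P_{\sigma'}(\nu(\beta_\sigma)).$$
Here $\tau$ is the pivot type, anonymous objects are read as variables, and $\mathbf z$ lists those not in $\alpha_\sigma$. If $\alpha_\sigma$ is ground, the body is empty. Also add $P_\tau(\mathbf z)\to R_\chi(\mathbf z)$ whenever $\chi$ is the colour of $\tau$. The conjunction $\Lambda$ of these dependencies is a guarded sentence.

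Let $q$ be the union of all Boolean conjunctive queries that are false in $M^\circ$ and have at most $s$ colour atoms and at most one type atom.

**Lemma 4.** *$\Lambda\wedge\neg q$ has a model.*

*Proof.* Chase $\Lambda$, always using fresh witnesses. The type atoms form a forest in which the nodes containing a given object are connected. Each edge is a copy of a pair $(\alpha_\sigma,\beta_\sigma)$, with exactly the same shared objects.

Suppose a query of the stated size maps into the chase. Assign each atom of its image to a node that produces it. Different trees share no objects, so consider a single tree and a finite connected part containing its assigned nodes. Root this part at the node of the type atom, if there is one, and anywhere otherwise.

For a node $u$, let $\psi_u$ be the conjunction of the colour atoms assigned to $u$ or below it, with all objects outside $u$ existentially quantified. We show by induction that $\psi_u$ belongs to the type of $u$.

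Let $u'$ be a child of $u$. By induction, $\psi_{u'}$ holds in $M^\circ$ at whichever of $\alpha_\sigma,\beta_\sigma$ corresponds to $u'$. Quantify its free variables that are not shared with $u$. The resulting query holds at the other atom of the pair, and so belongs to the type of $u$. By connectedness, different children share only objects of $u$. Conjoining their queries with the colour atom assigned to $u$, if any, gives $\psi_u$, which has at most $s$ atoms.

At the root, this shows that the part of the query in this tree, including its type atom, holds in $M^\circ$. Hence the whole query holds in $M^\circ$, and it is not a disjunct of $q$. ∎

By Fact B, $\Lambda\wedge\neg q$ has a finite model $F$ of size elementary in $s$. Take it disjoint from $C$. Its tuples have no repeated entries, since the tuples of $M^\circ$ have none.

**The new values.** Consider the following inequalities over $\mathbb Z\cup\{\pm\infty\}$. A term evaluates to $-\infty$ if one of its unknowns does.

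- $X_\alpha\ge v$ for each fact of $\mathcal P$ giving $\alpha$ the value $v$.
- $X_{\sigma'}\ge\ell^\sigma(X)$ for each situation in (1).
- $X_{S(\mathbf a)}\ge t$ for each closed group with head $S(\mathbf a)$ and total $t$.
- $X_{S(\mathbf a)}\ge B$ for each open group with head $S(\mathbf a)$.

The vector $\mu$ is a solution, so the least solution $\xi$ satisfies $\xi\le\mu$. Call an unknown *live* if $\xi$ does not give it the value $-\infty$. Call a term live if all its unknowns are.

Let $Y$ be the least set of unknowns that contains the heads of open groups, and contains the left side of each inequality whose right side is live and mentions a member of $Y$. Let $\eta$ equal $\infty$ on $Y$ and $\xi$ elsewhere. Then $\eta$ is also a solution.

Put $c=2^s$ and $K=c^p$, and fix $f(s)=pcK+s+1$.

**Lemma 5.** *Let $\ell$ be a term of $\mathcal P$ with live unknowns substituted for its variables. Then $\ell(\eta)=\ell(\xi)$ or $\ell(\xi)>s$. Moreover, the finite entries of $\eta$ lie in $[-K,K]$.*

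*Proof.* In each term, the absolute constant and the coefficients sum to at most $c$. Replace $B$ by $0$ and iterate the inequalities from $-\infty$. Every live unknown receives a finite value within $p$ rounds, and the finite values after round $i$ have absolute value at most $c^i$. Hence $\xi\ge-K$ on live unknowns.

Consequently, a live term containing an unknown of value at least $v\ge0$ has value at least $v-cK$. Each member of $Y$ is reached from the head of an open group in fewer than $p$ steps. So a live term mentioning $Y$ has $\xi$-value at least $B-pcK>s$. A term not mentioning $Y$ has the same value at $\xi$ and $\eta$.

Finally, let $\xi_\tau$ be finite with $X_\tau\notin Y$. Take a smallest tree of inequalities deriving this value. It does not use $B$. Suppose an unknown occurs twice on a branch. If its value nearer the root is no larger, we can cut out the intervening part, contradicting minimality. If it is larger, we can replace the lower subtree by the upper one. This strictly increases the value at the root, because all coefficients are positive, and that is also impossible. The tree thus has at most $p$ levels, and $\xi_\tau\le K$. ∎

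**The countermodel.** Define an interpretation $I$ on $C$ together with the objects of $F$.

- A ground atom $\alpha$ present in $M$ receives the value $\eta_\alpha$.
- A non-ground atom $\alpha$ receives the maximum of $\eta_\tau$ over the types $\tau$ of its shape with $F\models P_\tau(\nu(\alpha))$, if there are any.
- All other atoms receive $-\infty$.

The facts hold in $I$, and $\mathit{Goal}$ is not present.

Let $h$ be a match in $I$, and label each body atom by a type attaining its value. The comparisons hold at $\eta$, hence at $\xi$ by Lemma 5, and hence at $\mu$. So $h$ is a labelled match, in a situation $\sigma$ say. The query $\varphi_h$ holds in $F$. It therefore holds in $M^\circ$, since $F\models\neg q$. By Lemma 3, $\sigma$ occurs in $M$.

Suppose the rule is not an aggregate rule. Each of its non-existential head variables is harmless or occurs in the pivot. If $\beta_\sigma$ is ground, it is itself an instance of the head under $h$. Otherwise, the dependency for $\sigma$ supplies an instance labelled $\sigma'$. In both cases its value is at least $\eta_{\sigma'}\ge\ell^\sigma(\eta)$, as required.

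Now consider aggregates. Open groups are satisfied because their heads have value $\infty$. Suppose $h$ belongs to a closed group, and let $w$ be the weight function of that group in $M$.

- If $h(\mathbf y)$ lies in $C$, Lemma 3 gives $\ell^\sigma(\mu)\le w(h(\mathbf y))\le s$.
- Otherwise, Lemma 3 gives $\ell^\sigma(\mu)\le0$, since tuples with an anonymous entry have weight zero.

In either case, Lemma 5 yields $\ell^\sigma(\eta)=\ell^\sigma(\xi)\le\ell^\sigma(\mu)$. Thus no tuple over $C$ gains weight, and all other tuples have weight zero. The total in $I$ is at most the total in $M$, which is at most $\eta_{S(\mathbf a)}$.

Hence $I$ is a countermodel whose size and finite values are elementary in $s$. ∎

### C.2 Proofs of Theorems 2 and 4

For Theorem 2, membership was shown in Section B.1. For hardness, apply Section B.5 to a complete recursively enumerable query. The only aggregates are the counts of $\mathit{Bool}$ and $\mathit{El}$.

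For Theorem 4, the statement about finite models follows from Theorem 3. The number of groups is at most exponential in a polynomial of $\|\mathcal P\|$, so the search of Section 5.2 runs in Tower. For hardness, apply Theorem 1(2) to the Tower-complete problem of whether a given deterministic machine accepts a word $x$ within $\exp_{|x|}(1)$ steps. ∎

### C.3 Proof of Theorem 5

Hardness is inherited from Datalog. For membership, fix $\Sigma$ and let $k$ bound the number of atoms in a body. Split each aggregate rule into a rule $\mathit{body}\to R(\mathbf x,\mathbf y,\ell)$, with $R$ fresh, and a sum over $R$. The first rule has no dangerous variables.

**The derivation forest.** We build a forest whose nodes carry an atom and an integer. Facts are roots. Apply each rule to every tuple of nodes that satisfies its body, using fresh nulls each time. The result is a child of the ward's node if the rule has dangerous variables, and a root otherwise. For each group and each finite set of its $R$-nodes with positive values and distinct contributors, add a root carrying their sum.

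Taking the supremum over the nodes with a given atom yields a model. By induction on the construction, it maps into every model without decreasing values. This uses that contributors are constants and so remain distinct. Hence $\mathit{Goal}$ is entailed exactly when it labels a root. The nodes containing a given null are connected.

A *chain* is a sequence of at most $2k$ nodes that starts at a root, with each node equal to or below the previous one. Its *trace* is its sequence of atoms, up to renaming of nulls. There are polynomially many such sequences $\pi$. Let $\mu[\pi]$ be the supremum of the values at the ends of chains with trace $\pi$, or $-\infty$ if there is no such chain.

A *skeleton* for a conjunction of at most $k$ atoms is a forest of at most $2k$ nodes labelled by atoms, in which the nodes containing each null are connected. It comes with a homomorphism from the conjunction to marked nodes, which include all leaves. Each marked node has a trace, read from its root. There are polynomially many skeletons up to renaming of nulls. Every match in the derivation forest yields one, by adding roots and lowest common ancestors.

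**Lemma 6.** *Given a skeleton, choose for each marked node a chain with its trace. Then the conjunction has a single match in the derivation forest, with the skeleton's constants, whose values are at least those at the ends of the chosen chains.*

*Proof.* A downward path can be replayed from any node with an isomorphic atom and at least the same value. Use the same nodes for the non-ward atoms. They are joined with the ward only through constants, and all terms are monotone, so the values do not decrease.

Proceed down the skeleton. At a root, take the corresponding node of greatest value among the chosen chains. At a child, select the chain through it with the greatest value there. Replay its segment from the node already constructed for the parent. This preserves the nulls shared by parent and child. By connectedness, the constructed nodes give one match. ∎

**A polynomial system.** Introduce an unknown $X[\pi]$ for each sequence $\pi$, with the following constraints. Harmless variables are always instantiated by constants.

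1. $X[\alpha]\ge v$ for facts, and $X[S(\mathbf a)]\ge\sum_{\mathbf b}\max(0,X[R(\mathbf a,\mathbf b)])$ for groups.
2. $X[\pi\alpha\alpha]\ge X[\pi\alpha]$, subject to the length bound.
3. For a rule without dangerous variables and a skeleton for its body, $X[\beta]\ge\ell$, where $\beta$ is the resulting head.
4. For a rule with dangerous variables, take a sequence $\pi\alpha$ with $\pi$ nonempty and $\alpha$ matching the ward, and a skeleton for the other atoms that agrees on the harmless variables. Require $X[\pi\beta]\ge\ell$, where $\beta$ is the resulting head with fresh nulls.

In 3 and 4, each numeric variable is replaced by the unknown of the corresponding trace, which is $X[\pi\alpha]$ for the ward. The constraint applies when all these unknowns exceed $-\infty$ and the comparisons hold.

By Lemma 6, $\mu$ is a solution. Conversely, every solution bounds the value at the end of every chain. This follows by induction on the creation of the last node, and then on the length of the chain. Use 1 or 3 for a chain of length one, use 2 if the last two nodes coincide, and use 4 otherwise. Thus $\mu$ is the least solution.

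With auxiliary unknowns, the system becomes polynomially many constraints of four forms:
$$X\ge v,\qquad X\ge X'+X'',\qquad X\ge X'\text{ if }X''\ge0,\qquad X\ge X'\text{ if }X''>-\infty.$$
These can be stored as a database for a fixed type-consistent program with one rule per form. By Fact A, whether $\mu[\mathit{Goal}]>-\infty$ is decidable in polynomial time. ∎
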